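# A SHARP DEGREE HETEROGENEITY THRESHOLD FOR ASSORTATIVE MIXED MEMBERSHIPS UNDER AN UNKNOWN LINK

Claude

*Autonomous unpublished manuscript*

Suppose each of the $n$ nodes of a network divides its weight among $K$ communities according to a Probability Mass Function (PMF) $\pi_i$. In the Degree Corrected Mixed Membership (DCMM) model, nodes $i$ and $j$ are joined with probability $\theta(i)\theta(j)\pi_i^\top P\pi_j$. When all degrees are of order $d$, Jin, Ke and Luo recover the $\pi_i$ with mean squared error $1/d$, up to logarithms. We determine how much of this survives when the edge probability is an unknown increasing bi-Lipschitz function of the same expression.

We assume that $K$ is fixed, that $P$ is positive definite with positive entries, that the pure nodes of each community fill the range of the degree parameters, and that a positive fraction of the nodes are bounded away from pure. Let $H=\theta_{\max}/\theta_{\min}$, bounded away from $1$ and $\infty$, and let $p_1<\dots<p_m=1$ be the distinct entries of $P$. The answer is governed by
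$$\Delta=\sum_{r<m}\big[\log(p_{r+1}/p_r)-2\log H\big]_+ .$$

For every such $(P,H)$ with $\Delta>0$, we construct two models that generate the same random network and whose memberships differ by order $\Delta$. Conversely, one estimator, which is not polynomial time, has mean squared error $O(\Delta^2+\log(n)/d)$. This is the minimax rate up to the logarithm in the second term. In the worst case over memberships, recovery is therefore possible exactly when $H^2\ge\max_r p_{r+1}/p_r$.

## 1. Introduction

Let $A$ be the adjacency matrix of an undirected network, and let $\pi_1,\dots,\pi_n\in\mathbb R^K$ be the membership PMFs of its nodes. The *purity* of node $i$ is $\max_k\pi_i(k)$, and the node is *pure* if this equals 1. Jin, Ke and Luo [8] estimate the $\pi_i$ by Mixed-SCORE under the DCMM model. For comparable degrees, their rate cannot be improved beyond logarithms [7]. They also suggest that the method may work well outside DCMM. We ask how far their guarantee can be extended, by any method, in a direction that their own data call for.

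The two networks of statisticians in [8] are obtained by thresholding counts. One joins authors with at least two joint papers, and the other joins authors with at least one common citer. If the count is Poisson with a DCMM mean $u$, the edge probabilities are $1-(1+u)e^{-u}$ and $1-e^{-u}$. Other count distributions give other curves. It is thus natural to treat the *link* from $u$ to the edge probability as an unknown increasing function.

This can destroy the memberships. Take $K=2$, equal degree parameters and $P(1,2)=b\in(0,1)$. Give all mixed nodes the PMF $\gamma$, with $1/2<\gamma(1)<1$. Then $\pi_i^\top P\pi_j$ takes the five values
$$b<(P\gamma)(2)<\gamma^\top P\gamma<(P\gamma)(1)<1,$$
in an order that does not depend on $\gamma$. An increasing link therefore turns the network with $\gamma(1)=51\%$ into the one with $\gamma(1)=99\%$.

The remedy is degree heterogeneity, which Mixed-SCORE is designed to remove. Our contributions are as follows.

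- **Lower bound.** We find an explicit amount of heterogeneity, depending on $P$, below which the memberships need not be identifiable. This happens even if the link is infinitely differentiable.
- **Sharpness.** At or above that amount, the rate $1/d$ is attainable up to a logarithm without knowing the link. The upper and lower bounds match in this sense uniformly through the transition.
- **A consequence for data analysis.** A saturating link can make Mixed-SCORE report that high-degree nodes are more mixed when every node is pure.

### 1.1. DCMM with an unknown link

Let $P$ be a symmetric $K\times K$ matrix with unit diagonal, and write $\Pi=[\pi_1,\dots,\pi_n]^\top$. The scale of the degree parameters can be absorbed in the link, so we take $\theta(i)\in[1/H,1]$ and put $h=\log H$. For a sparsity level $\rho\in(0,1/2]$, let
$$M(i,j)=\theta(i)\theta(j)\,\pi_i^\top P\pi_j,\qquad \Omega(i,j)=\rho\, g(M(i,j)),\qquad d=n\rho. \tag{1.1}$$
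The $A(i,j)$, $i<j$, are independent Bernoulli variables with means $\Omega(i,j)$. We call $M(i,j)$ the *intensity* of the pair. DCMM is the case $g(u)=u$.

**Definition 1.1.** Fix $K\ge2$ and $c_0\in(0,1)$. The class $\mathcal Q(c_0)$ consists of the models $Q=(P,H,\theta,\Pi,g)$ with the following properties.

- **(C1)** All entries and eigenvalues of $P$ are at least $c_0$, and $c_0\le h\le 1/c_0$.
- **(C2)** All difference quotients of $g:\mathbb R\to\mathbb R$ lie in $[c_0,1/c_0]$. Also $0\le g\le1$ on $[p_1H^{-2},1]$, where $p_1$ is the smallest entry of $P$.
- **(C3)** For each $k$, every closed subinterval of $[1/H,1]$ of length $n^{-1/2}$ contains $\theta(i)$ for at least $c_0\sqrt n$ pure nodes of community $k$.
- **(C4)** At least $c_0n$ nodes have purity at most $1-c_0$.

Only the values of $g$ on $[p_1H^{-2},1]$ matter, so (C2) covers both Poisson links above. Condition (C3) makes $H$ the actual heterogeneity and not just a bound on it. For small $c_0$, it holds with high probability if each community has a positive fraction of pure nodes, with degree parameters drawn independently from a density bounded below.

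All five components of $Q$ are unknown. The loss is
$$\mathcal L(\hat\Pi,\Pi)=\min_T\frac1n\sum_{i=1}^n\|T\hat\pi_i-\pi_i\|^2,$$
where $T$ ranges over permutation matrices. Its square root is a pseudometric.

### 1.2. The windows and the gap

The log-intensities between pure nodes of communities $k$ and $\ell$ fill the *window*
$$W_{k\ell}=[\log P(k,\ell)-2h,\ \log P(k,\ell)].$$

**Definition 1.2.** The *gap* is the length of the part of $[\log p_1-2h,0]$ that no window covers. If $p_1<\dots<p_m=1$ are the distinct entries of $P$, it equals
$$\Delta=\Delta(P,H)=\sum_{r=1}^{m-1}\big[\log(p_{r+1}/p_r)-2h\big]_+ . \tag{1.2}$$

To see the role of $\Delta$, imagine that $\Omega$ is known. The proofs make three observations precise.

First, the pure nodes of one community differ only by a multiplicative factor, so they act as a ruler. Inside a window they determine the log-intensity up to a slope $a$, common to all windows, and a shift. Windows that meet share their shift.

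Second, the mixed nodes determine $a$, since raising all intensities to a power is incompatible with a positive semidefinite matrix of rank $K$. To first order in $a-1$, the defect is a mutual information, which is positive exactly at mixed nodes.

Third, an uncovered interval frees one shift. If the mixed nodes form a single cluster, a change of $a$ can compensate for that shift, and the memberships move.

### 1.3. A three-step estimator

The estimator uses $A$, $K$, $c_0$ and $\rho$. Here $\rho$ fixes only the order of the density, since $g(1)$ is unknown. Put
$$\varepsilon=\sqrt{\log(n)/d}.$$
The constants $C_1$ and $\omega$ below depend only on $(K,c_0)$ and are chosen in Section 3.2.

Let $\mathcal Q^*$ be a smallest subset of $\mathcal Q(c_0)$ whose matrices $\Omega$ approximate those of all models in $\mathcal Q(c_0)$ to within $\rho\varepsilon$ entrywise. The *pilot fit* on a node set $V$ is a model in $\mathcal Q^*$ that minimizes $\sum_{i<j,\ i,j\in V}(A(i,j)-\Omega(i,j))^2$.

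- **Pilot step.** Split the nodes into $V_1$ and $V_2$ by fair coin tosses. Let $\hat\Omega_0$ and $\hat\Omega_1$ be the matrices of the pilot fits on all nodes and on $V_1$. Divide $\mathbb R^K$ into cubes of side $\omega$. Group the nodes $j\in V_1$ into *cells*, according to the cube that contains $\theta(j)\pi_j$ in the fit on $V_1$.

- **Neighborhood step.** For a matrix $Y$ and $i\in V_2$, let $z_i(Y)$ be the vector with entries $d^{-1}\sum_{j\in\mathcal C}Y(i,j)$, one for each cell $\mathcal C$. Set
$$U_i=\{l\in V_2:\|z_l(A)-z_i(A)\|_\infty\le(2C_1+c_0^{-1})\varepsilon\},\qquad \mathcal S=\{i\in V_2:|U_i|\ge c_0\sqrt n/4\}.$$
For $i,j\in\mathcal S$, let $\mathrm{av}_{ij}(Y)$ be the average of the off-diagonal entries of $Y$ indexed by $U_i\times U_j$.

- **Selection step.** Call a model $\tilde Q\in\mathcal Q(c_0)$ *compatible* if
  - (a) it satisfies (C3) within each of $V_1$ and $V_2$, with $c_0/4$ in place of $c_0$;
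  - (b) $\tilde\Omega-\hat\Omega_0$ and the $V_1\times V_1$ block of $\tilde\Omega-\hat\Omega_1$ have Frobenius norm at most $C_1\rho n\varepsilon$;
  - (c) $\|z_i(A-\tilde\Omega)\|_\infty\le C_1\varepsilon$ for all $i\in V_2$;
  - (d) $|\mathrm{av}_{ij}(A-\tilde\Omega)|\le C_1\rho\varepsilon$ for all $i,j\in\mathcal S$.

  Choose a compatible model whose gap is within $\varepsilon$ of the infimum over compatible models, and let $\hat\Pi$ be its membership matrix. If no model is compatible, output any membership matrix.

The procedure involves exhaustive search. Its purpose is to show that the lower bound is sharp.

### 1.4. Main results

We begin with the lower bound.

**Theorem 1.1.** *Fix $K\ge2$ and $c_0\in(0,1)$. There are $c_1,c>0$, depending only on $(K,c_0)$, such that the following holds for all large $n$ and all $\rho\le1/2$. For every $(P,H)$ that satisfies (C1) and has $\Delta>0$, there are models $Q,\tilde Q\in\mathcal Q(c_1)$ such that*

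- *$Q$ has parameters $(P,H)$ and the identity link;*
- *$\tilde Q$ has gap at most $2\Delta$ and a link that is $C^\infty$ on the range of its intensities;*
- *$\Omega=\tilde\Omega$ and $\mathcal L(\tilde\Pi,\Pi)\ge c\Delta^2$.*

*Hence every estimator has risk at least $c\Delta^2/4$ under one of the two models.*

**Remark.** The model $Q$ is an ordinary DCMM with order $n$ pure nodes per community and one well separated cluster of mixed nodes. This is the configuration treated in Theorem 1.2 of [8], with $L_0=1$.

**Theorem 1.2.** *Fix $K\ge2$ and $c_0\in(0,1)$. There is $C=C(K,c_0)$ such that, for every $Q\in\mathcal Q(c_0)$ and $\rho\le 1/2$, the estimator of Section 1.3 satisfies*
$$\mathcal L(\hat\Pi,\Pi)\le C\Big(\Delta^2+\frac{\log n}{d}\Big)$$
*with probability $1-o(n^{-3})$, and also in expectation.*

**Theorem 1.3.** *Fix $K\ge2$ and a sufficiently small $c_0>0$. There are $c,C>0$ such that for all large $n$, all $1\le d\le n/2$ and all $\delta\in[0,1]$,*
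$$c\Big(\delta^2+\frac1d\Big)\le\inf_{\hat\Pi}\ \sup_{Q\in\mathcal Q(c_0):\,\Delta\le\delta}\mathbb E\,\mathcal L(\hat\Pi,\Pi)\le C\Big(\delta^2+\frac{\log n}d\Big).$$

**Remark.** For fixed $(P,H)$ and $d/\log n\to\infty$, Theorems 1.1–1.2 place the threshold at
$$H^2=\max_r\,p_{r+1}/p_r,$$
with equality on the recoverable side. If all off-diagonal entries of $P$ equal $b$, the condition reads $\theta_{\max}/\theta_{\min}\ge b^{-1/2}$. For $b=0.1$, a value used in the simulations of [8], this is about $3.16$. Better separated communities need *more* heterogeneity.

### 1.5. Summary

Within the class of Definition 1.1, an unknown link adds the term $\Delta^2$ to the minimax risk and otherwise costs at most a logarithm. The added term does not decrease with the size or the density of the network.

The existing optimality theory for mixed membership models concerns the identity link. It includes the lower bound of Jin and Ke [7], the rates of Ke and Wang [9] under severe heterogeneity, and the results on $P$ of Jiang and Fan [6] and Noskov and Panov [12]. In these works the memberships are identifiable, and no term like $\Delta^2$ arises.

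The closest work on unknown links is that of Gao [3]. He identifies the link in a network model with additive node effects and *observed* covariates, under sufficient conditions on the support of the effects. The use of node effects as a ruler appears there and goes back to conjoint measurement [11]. In our setting the covariates $\pi_i$ are hidden and are the target. The rulers must first be located, and the scale that is a normalization in [3] must be determined. To our knowledge, the threshold and the rate in Theorems 1.1–1.3 are new.

### 1.6. Content and notations

Section 2 treats the effect of saturation on Mixed-SCORE. Section 3 proves the theorems, Section 4 is a discussion, and Section 5 contains the remaining proofs.

We write $x_i=\theta(i)\pi_i$ and $y_i=Px_i$, so that
$$M(i,j)=x_i^\top Px_j=y_i^\top P^{-1}y_j.$$
Quantities of a second model carry a tilde. The standard basis of $\mathbb R^K$ is $e_1,\dots,e_K$. Scalar functions, and the powers $a$ and $1-a$, act entrywise on vectors and matrices. The symbol $\|\cdot\|_{\rm rms}$ denotes the root mean square over all nodes, or over all ordered pairs of nodes.

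The positive constants $c,C$, and those implied by $O(\cdot)$, depend only on $(K,c_0)$ and may change between lines. By (C1), the off-diagonal entries of $P$ are at most $1-c_0$, and all $M(i,j)$ and $y_i(k)$ lie in $[c,1]$.

## 2. Application to purity and degree

In the Citee network of [8], estimated purity decreases with degree, which the authors attribute to seniority. That network has 1790 nodes and degrees above 700, so saturation is plausible. The next result uses a concave quadratic link, the form of the second-order approximation to $1-e^{-u}$.

**Proposition 2.1.** *Let $K=2$ and $P(1,2)=b\in(0,1)$, and let all nodes be pure. Suppose the two communities have the same list of degree parameters in $(0,1]$, not all equal. Let $g(u)=u-\kappa u^2$ with $0<\kappa\le(1-b)/4$. Then the Ideal Mixed-SCORE of [8], applied to the two leading eigenpairs of $\Omega$, returns purities that are strictly decreasing in $\theta(i)$.*

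We have not reanalyzed the data, and the explanation in [8] may be correct. The proposition shows that the direction of the trend does not establish it, even without sampling noise.

## 3. Proof of Theorems 1.1–1.3

### 3.1. Proof of Theorem 1.1

The following lemma trades a shift of some windows against a power.

**Lemma 3.1.** *Let $(P,H)$ satisfy (C1). Let $E$ be a symmetric $0/1$ matrix with zero diagonal and $E(1,2)=1$. There is a PMF $\gamma$, with all entries at least $c$, for which $y=P\gamma$ and $\mu=\gamma^\top P\gamma$ satisfy*
$$\max_k|\log y(k)-\log P(1,k)|\le h/2,\qquad |\log\mu|\le h. \tag{3.1}$$
*Moreover, for each $s\in[0,c]$ there are $a>0$ and a positive vector $x$ such that, with $\tilde P(k,\ell)=P(k,\ell)^ae^{sE(k,\ell)}$,*
$$(\tilde Px)(k)=y(k)^ae^{sE(1,k)}\ \text{ for all }k,\qquad x^\top\tilde Px=\mu^a, \tag{3.2}$$
$$|a-1|+\|x-\gamma\|\le Cs,\qquad \big\|x/\|x\|_1-\gamma\big\|\ge cs. \tag{3.3}$$

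Let $r$ index the largest term in (1.2). Put $u_-=\log p_r$ and $u_+=\log p_{r+1}-2h$, so that $\Delta/K^2\le u_+-u_-\le C$. Let $E(k,\ell)=1\{P(k,\ell)\le p_r\}$, and label the communities so that $E(1,2)=1$. A window lies in $(-\infty,u_-]$ if $E(k,\ell)=1$, and in $[u_+,\infty)$ otherwise. Apply Lemma 3.1 with $s=c'(u_+-u_-)$, for a small constant $c'>0$.

In $Q$, give each community $\lfloor n/(K+1)\rfloor$ pure nodes, with degree parameters equally spaced on $[1/H,1]$. Give the remaining nodes $\pi_i=\gamma$ and $\theta(i)=H^{-1/2}$.

In $\tilde Q$, use $\tilde P$ and $\tilde H=H^a$. Put $\tilde x_i=\theta(i)^ae_k$ for the pure nodes of community $k$, and $\tilde x_i=H^{-a/2}x$ for the mixed nodes. If $c'$ is small, (3.3) gives $\|\tilde x_i\|_1\in[1/\tilde H,1]$. Both models then satisfy (C1), (C3) and (C4) with a constant $c_1=c_1(K,c_0)$.

By (3.1), the log-intensity between a mixed node and a pure node of community $k$ lies in $W_{1k}$. The log-intensity between two mixed nodes lies in $W_{11}$.

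Take a $C^\infty$ function $\chi$ that equals 1 on $(-\infty,u_-]$ and 0 on $[u_+,\infty)$, with $|\chi'|\le2/(u_+-u_-)$. Let $\phi(u)=au+s\chi(u)$. For small $c'$ we have $1/2\le\phi'\le2$. The definition of $\tilde P$ and (3.2) give
$$\log\tilde M(i,j)=\phi(\log M(i,j))\quad\text{for all }i,j.$$
Define $\tilde g=\exp\circ\,\phi^{-1}\circ\log$ on $[\tilde p_1\tilde H^{-2},1]$, and extend it linearly. It satisfies (C2) after decreasing $c_1$, and $\tilde\Omega=\Omega$. Since $\phi$ maps windows onto windows, $\tilde\Delta\le2\Delta$.

The two models have the same pure nodes, so a permutation other than the identity incurs a loss of at least $c$. The identity incurs at least $cs^2$, by (3.3). Since $\Delta\le C$, it follows that $\mathcal L(\tilde\Pi,\Pi)\ge c\Delta^2$. The last claim follows from the triangle inequality for $\sqrt{\mathcal L}$. ∎

### 3.2. Analysis of the estimator

Since $\mathcal L\le2$, we may assume in Theorem 1.2 that $\varepsilon$ is smaller than any chosen constant. Then $d\ge\log n$, $n$ is large, and $n^{-1/2}\le\varepsilon$. We keep this assumption through Section 3.3.

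**Lemma 3.2.** *There is $C_1$, not depending on $\omega$, such that the true model is compatible with probability $1-O(n^{-4})$.*

**Lemma 3.3.** *There is $\omega>0$ such that any two compatible models $Q,\tilde Q$ have the following properties.*

1. *$\|\Omega-\tilde\Omega\|_{\rm rms}\le C\rho\varepsilon$.*
2. *$|\Omega(i,j)-\tilde\Omega(i,j)|\le C\rho\varepsilon$ for all $i,j\in\mathcal S$, including $i=j$.*
3. *In either model and for each $k$, the set $\mathcal S$ contains at least $cn$ pure nodes of community $k$. Every point of that model's degree range is within $\varepsilon$ of the degree parameter of one of them.*

Property 2 controls the link up to the ends of the windows, where few pairs lie. This is what gives a bound that is uniform through the transition.

### 3.3. Stability of the memberships

We need two auxiliary facts. The first is a local form of Hyers' theorem [5], of a kind proved by Skof [13].

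**Lemma 3.4.** *Let $F:[-2h,0]\to\mathbb R$ be bounded, with $|F(t+s)-F(t)-F(s)|\le\eta$ for all $t,s\in[-h,0]$. Then $|F(u)-\beta u|\le3\eta$ on $[-2h,0]$, where $\beta=-F(-h)/h$.*

The second says that mixed nodes rule out powers. Define
$$D_a(x,z)=\big((Px)^a\big)^\top(P^a)^{-1}(Pz)^a-(x^\top Pz)^a .$$

**Lemma 3.5.** *Let $(P,H)$ satisfy (C1), let $0<a_0\le a\le1$, and suppose $\lambda_{\min}(P^a)\ge c_0/2$. There is $c'=c'(K,c_0,a_0)>0$ with the following property. Let $x,z\ge0$ have $\ell_1$-norms in $[1/H,1]$. If $x/\|x\|_1$ has purity at most $1-c_0$ and $\|x-z\|\le c'$, then $D_a(x,z)\ge c'(1-a)$.*

The main step of the upper bound is deterministic.

**Lemma 3.6.** *If $Q,\tilde Q\in\mathcal Q(c_0)$ have Properties 1–3 of Lemma 3.3, then $\mathcal L(\tilde\Pi,\Pi)\le C(\varepsilon+\Delta+\tilde\Delta)^2$.*

*Proof.* We may assume that $\varepsilon+\Delta+\tilde\Delta$ is smaller than a suitable constant. The function $f=\tilde g^{-1}\circ g$ has difference quotients in $[c_0^2,c_0^{-2}]$, and
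$$\|\tilde M-f(M)\|_{\rm rms}\le C\varepsilon,\qquad \tilde M(i,j)=f(M(i,j))+O(\varepsilon)\quad(i,j\in\mathcal S). \tag{3.4}$$

*Step 1: the highest-degree pure nodes correspond.* In both models, the largest diagonal intensity over $\mathcal S$ is $1-O(\varepsilon)$. So $f(1)=1+O(\varepsilon)$. After adding a constant to $f$, we may assume $f(1)=1$.

Choose $i_k\in\mathcal S$ with $x_{i_k}=e_k+O(\varepsilon)$. Then $\tilde M(i_k,i_k)\ge1-C\varepsilon$. Every PMF satisfies
$$\pi^\top\tilde P\pi\le1-c_0(1-\|\pi\|^2)\le 1-c_0\big(1-\max_\ell\pi(\ell)\big),$$
so $\tilde x_{i_k}$ is within $C\varepsilon$ of a basis vector. Distinct $k$ give distinct basis vectors, because $f(P(k,\ell))\le1-c_0^3$ for $k\ne\ell$. Relabel the communities of $\tilde Q$ so that $\tilde x_{i_k}=e_k+O(\varepsilon)$. By (3.4),
$$\tilde P=f(P)+O(\varepsilon),\qquad \tilde y_i=f(y_i)+O(\varepsilon)\quad(i\in\mathcal S). \tag{3.5}$$
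Everything so far is symmetric in the two models. Exchanging them if necessary, assume $f(1/H)\ge1/\tilde H$.

*Step 2: pure nodes stay nearly pure.* Fix $k$ and $\vartheta\in[1/H,1]$. Choose $i\in\mathcal S$ with $x_i=\vartheta e_k+O(\varepsilon)$, and set $v_{k,\vartheta}=\tilde x_i-f(\vartheta)e_k$. By (3.4)–(3.5),
$$v_{k,\vartheta}^\top\tilde Pv_{k,\vartheta}=f(\vartheta^2)-f(\vartheta)^2+O(\varepsilon).$$
Since $f(\vartheta)\in[1/\tilde H,1]$, there is also $j\in\mathcal S$ with $\tilde x_j=f(\vartheta)e_k+O(\varepsilon)$. By (3.5), $y_j(k)=\vartheta+O(\varepsilon)$. The Cauchy–Schwarz inequality for $P$ gives $M(j,j)\ge y_j(k)^2$. Applying $f$ and (3.4), we get $f(\vartheta)^2\ge f(\vartheta^2)-C\varepsilon$. Hence
$$\|v_{k,\vartheta}\|^2\le C\varepsilon. \tag{3.6}$$

*Step 3: the link inside a window.* By (3.6), $v_{k,e^t}^\top\tilde Pv_{\ell,e^s}=O(\varepsilon)$ for $t,s\in[-h,0]$. Expanding this product, with $p=P(k,\ell)$, gives
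$$f(e^{t+s}p)-f(e^t)f(e^sp)-f(e^s)f(e^tp)+f(e^t)f(e^s)f(p)=O(\varepsilon). \tag{3.7}$$
For $k=\ell$ this reads $f(e^{t+s})=f(e^t)f(e^s)+O(\varepsilon)$, and both sides are bounded below by a constant. Lemma 3.4, applied to $\log f(e^u)$, yields
$$f(e^u)=e^{au}+O(\varepsilon)\quad\text{on }[-2h,0],\qquad a=-h^{-1}\log f(1/H)\in[c,C].$$
Now divide (3.7) by $e^{a(t+s)}$, and apply Lemma 3.4 to $e^{-au}f(e^up)-f(p)$. We obtain a symmetric matrix $B$ with zero diagonal such that
$$f\big(e^uP(k,\ell)\big)=e^{au}\big[\tilde P(k,\ell)+uB(k,\ell)\big]+O(\varepsilon),\qquad u\in[-2h,0]. \tag{3.8}$$
Let $Z=\tilde P^{-1}B$. If $i\in\mathcal S$ and $x_i=e^te_k+O(\varepsilon)$ with $t\in[-h,0]$, then (3.5) and (3.8) give
$$\tilde x_i=e^{at}(e_k+tZe_k)+O(\varepsilon). \tag{3.9}$$
Comparing this with (3.6) at $t=-h$ shows that $\|B\|^2\le C\varepsilon$. In particular, $\eta:=\varepsilon+\Delta+\|B\|$ is small.

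*Step 4: the power is close to one.* The function $u\mapsto e^{-au}f(e^u)$ is $C$-Lipschitz on $[\log p_1-2h,0]$ and equals 1 at 0. By (3.8), it oscillates by $O(\varepsilon+\|B\|)$ on each of the at most $K^2$ windows. The rest of the interval has length $\Delta$. Hence $f(u)=u^a+O(\eta)$ on $[p_1H^{-2},1]$. It follows that
$$\tilde P=P^a+O(\eta),\qquad\|\tilde M-M^a\|_{\rm rms}\le C\eta,\qquad\|\tilde y-y^a\|_{\rm rms}\le C\eta. \tag{3.10}$$
For the last bound, let $j\in\mathcal S$ be a pure node of community $k$ in $Q$. By (3.9), for every node $i$,
$$\tilde M(i,j)-M(i,j)^a=\theta(j)^a\big[\tilde y_i(k)-y_i(k)^a\big]+O(\eta).$$
There are at least $cn$ such $j$, so the third bound in (3.10) follows from the second.

We claim that $|a-1|\le C\eta$. All entries in (3.10) lie in $[c,1]$, so (3.10) also holds with the models exchanged and $a$ replaced by $1/a$. The claim will use only (3.10), (C1) and (C4), so it suffices to treat $a\le1$.

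In that case $\lambda_{\min}(P^a)\ge c_0/2$. Since $\tilde M(i,j)=\tilde y_i^\top\tilde P^{-1}\tilde y_j$, (3.10) gives $\|D_a(x_i,x_j)\|_{\rm rms}\le C\eta$. By (C4) and the pigeonhole principle, at least $cn$ nodes of purity at most $1-c_0$ have their $x_i$ in one set of diameter $c'$. On these $c^2n^2$ pairs, Lemma 3.5 gives $D_a\ge c'(1-a)$. This proves the claim. Now (3.10) yields
$$\tilde P=P+O(\eta),\qquad\|\tilde x-x\|_{\rm rms}\le C\eta. \tag{3.11}$$

*Step 5: removing $B$.* Fix $k$ and let $t=-h/2$. The left side of (3.9) is nonnegative, so $Z(\ell,k)\le C\varepsilon$ for $\ell\ne k$.

For the opposite inequality, choose $j\in\mathcal S$ with $\tilde x_j=e^{at}e_k+O(\varepsilon)$. Put
$$u_\ell=t-\frac{tB(k,\ell)}{a\tilde P(k,\ell)}\in[-2h,0].$$
Since $\|B\|^2\le C\varepsilon$, (3.8) and (3.5) give
$$f\big(e^{u_\ell}P(k,\ell)\big)=e^{at}\tilde P(k,\ell)+O(\varepsilon)=f(y_j(\ell))+O(\varepsilon).$$
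We invert $f$ and use $P(k,\ell)/(a\tilde P(k,\ell))=1+O(\eta)$. This gives $y_j=e^t(P-tB)e_k+O(\varepsilon+\eta\|B\|)$, and so
$$x_j=e^t(e_k-tZe_k)+O(\varepsilon+\eta\|B\|).$$
As $x_j\ge0$, we conclude that $|Z(\ell,k)|\le C(\varepsilon+\eta\|B\|)$ for $\ell\ne k$. The identity $0=B(k,k)=\sum_\ell\tilde P(k,\ell)Z(\ell,k)$ extends this bound to $Z(k,k)$.

Therefore $\|B\|\le C(\varepsilon+\eta\|B\|)$, and $\|B\|\le C\varepsilon$ because $\eta$ is small. So $\eta\le C(\varepsilon+\Delta)$. The lemma follows from (3.11), since $\pi_i=x_i/\|x_i\|_1$ and $\|x_i\|_1\ge c$ in both models. ∎

### 3.4. Proof of Theorems 1.2–1.3

On the event in Lemma 3.2, the selected model has gap at most $\Delta+\varepsilon$. Lemmas 3.3 and 3.6 then give $\mathcal L(\hat\Pi,\Pi)\le C(\Delta^2+\varepsilon^2)$. The complementary event adds $O(n^{-4})=O(\varepsilon^2)$ to the risk. This proves Theorem 1.2 and the upper bound in Theorem 1.3.

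For the term $\delta^2$ in the lower bound, take $H=2$ and let all off-diagonal entries of $P$ equal $e^{-\delta/2}/4$. Then $\Delta=\delta/2$, and (C1) holds with the constant $0.1$. For small $c_0$, both models of Theorem 1.1 lie in the class under consideration.

The term $1/d$ follows from a standard argument, as in [7]. Take $H=2$, off-diagonal entries $1/4$ and the identity link, so that $\Delta=0$. Use the pure nodes of Section 3.1. Give each of the remaining $n_1\ge n/(K+1)$ nodes $\theta(i)=1$ and
$$\pi_i=(\tfrac12+\tau\sigma_i,\ \tfrac12-\tau\sigma_i,\ 0,\dots,0)^\top,\qquad\sigma_i=\pm1,\quad\tau=c'/\sqrt d.$$
The Varshamov–Gilbert bound provides $2^{n_1/8}$ sign vectors at pairwise Hamming distance at least $n_1/8$. The corresponding models are separated by $c\tau^2$ in $\mathcal L$. Their edge probabilities lie in $[\rho/16,1/2]$ and differ by $O(\rho\tau)$. So their Kullback–Leibler divergences are at most $Cn^2\rho\tau^2=Cc'^2n$. For small $c'$, Fano's inequality [14, Chapter 2] gives a risk of at least $c\tau^2$. ∎

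## 4. Discussion

Unknown monotone links have also been studied in matrix completion [2], in latent distance graphs [1] and in ordinal embedding [10]. There the target is the matrix of means, or a configuration of points known through its distances. Here the target is a set of barycentric weights, and Theorem 1.1 shows that exact knowledge of the means need not determine it. The neighborhood step of our estimator borrows from neighborhood smoothing [15]. The use of a split sample to turn an average error bound into a uniform one is in the spirit of [4].

Several questions remain open. We do not know whether the logarithm in Theorem 1.3 is needed, or whether the rate is attainable in polynomial time. The upper bound uses positive definiteness of $P$ and a common degree range for all communities, so it says nothing about disassortative networks.

The threshold is also a worst-case statement over $\Pi$ and $g$. A particular network may be identifiable below it, for instance if the intensities of its mixed nodes fill the uncovered intervals. Analytic links, which our construction does not reach, may behave differently as well.

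## 5. Appendix

### 5.1. Proof of Proposition 2.1

Let $\theta$ be the vector of degree parameters of one community, $\theta^2$ its entrywise square, and $m_j=\sum_i\theta(i)^j$. By symmetry, the eigenvectors of $\Omega/\rho$ can be taken as $(\xi,\pm\xi)$, where $\xi$ is an eigenvector of
$$G_\pm=(1\pm b)\big[\theta\theta^\top-\kappa_\pm\theta^2(\theta^2)^\top\big],\qquad\kappa_+=\kappa\frac{1+b^2}{1+b}<\kappa_-=\kappa(1+b)<\frac14 .$$
Entrywise, $G_+>G_->0$. Each matrix has one positive eigenvalue, and its negative eigenvalue has size at most $2\kappa m_4\le(1-b)m_2/2$. The positive eigenvalue of $G_-$ is at least $\theta^\top G_-\theta/m_2\ge3(1-b)m_2/4$. So the two leading eigenvectors of $\Omega$ come from the Perron vectors of $G_+$ and $G_-$, in that order.

These vectors are proportional to $\theta-t_\pm\theta^2$, where
$$t_\pm=\kappa_\pm R(t_\pm)\in(0,1/4),\qquad R(t)=\frac{m_3-tm_4}{m_2-tm_3}.$$
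Since $m_3^2\le m_2m_4$, the positive function $R$ is nonincreasing on $[0,1/4]$. Together with $\kappa_->\kappa_+$, this forces $t_->t_+$.

The SCORE ratios are therefore $\pm r(\theta(i))$, where $r(u)\propto(1-t_-u)/(1-t_+u)$ is positive and strictly decreasing. The vertices are $\pm r(\theta_{\min})$. By symmetry, the two rescaling weights in (1.13) of [8] are equal. The reported purity is thus $\frac12[1+r(\theta(i))/r(\theta_{\min})]$. ∎

### 5.2. Proof of Lemma 3.1

Fix a PMF $\gamma$. For $(a,s)$ near $(1,0)$, let $\tilde y(k)=y(k)^ae^{sE(1,k)}$ and $x=\tilde P^{-1}\tilde y$. The first equation in (3.2) then holds. The second says that
$$\Phi(a,s):=\log(\tilde y^\top\tilde P^{-1}\tilde y)-a\log\mu=0,$$
which is true at $(1,0)$.

Define the joint PMF $q_{k\ell}=\gamma(k)\gamma(\ell)P(k,\ell)/\mu$. Its marginals are $q_k=\gamma(k)y(k)/\mu$. Differentiation at $(1,0)$ gives
$$\partial_a\Phi=-I,\qquad I=\sum_{k,\ell}q_{k\ell}\log\frac{q_{k\ell}}{q_kq_\ell},\qquad\partial_s\Phi=2\sum_kq_kE(1,k)-\sum_{k,\ell}q_{k\ell}E(k,\ell).$$
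If the mutual information $I$ is positive, then $\Phi=0$ defines a curve $a(s)$ with $\dot a=\partial_s\Phi/I$. Dots denote derivatives at $s=0$. Put $q_{\ell|k}=P(k,\ell)\gamma(\ell)/y(k)$. Differentiating $\tilde Px=\tilde y$ along the curve gives
$$\frac{(P\dot x)(k)}{y(k)}=E(1,k)-\sum_\ell q_{\ell|k}E(k,\ell)-\dot a\,\nu_k,\qquad\nu_k=\sum_\ell q_{\ell|k}\log\frac{P(k,\ell)}{y(k)}.$$
Let $J=(P\dot x)(2)/y(2)-(P\dot x)(1)/y(1)$. This is a bounded linear functional of $\dot x$ that vanishes at $\gamma$. So $\|\dot x-(\mathbf 1^\top\dot x)\gamma\|\ge c|J|$, and the vector on the left is the derivative of $x/(\mathbf 1^\top x)$.

First take $\gamma=(1-\tau)e_1+\tau e_2$. Write $b=P(1,2)\in[c_0,1-c_0]$ and $L=-2\log b-1+b^2\ge c$. Then
$$q_{22}=\tau^2+O(\tau^3),\qquad q_2^2=b^2\tau^2+O(\tau^3).$$
All four differences $q_{k\ell}-q_kq_\ell$, $k,\ell\le2$, have the same absolute value, which is $O(\tau^2)$. Write $I$ as the sum of the terms $q_{k\ell}\log\frac{q_{k\ell}}{q_kq_\ell}-q_{k\ell}+q_kq_\ell$. Every term other than $(2,2)$ is $O(\tau^3)$, so $I=L\tau^2+O(\tau^3)$. Also $\partial_s\Phi=2q_{22}$, and hence $\dot a=2/L+O(\tau)$.

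Next, up to $O(\tau^2)$,
$$q_{2|1}=b\tau,\quad q_{2|2}=\tau/b,\quad\nu_1=\tau(b\log b+1-b),\quad\nu_2=\tau(1-b^{-1}-b^{-1}\log b).$$
Substituting $-\log b=(L+1-b^2)/2$ gives
$$\nu_2-\nu_1=\tau\Big[\frac{(b+b^{-1})L}2-\frac{(1-b^2)^2}{2b}\Big]+O(\tau^2).$$
Therefore
$$J=q_{2|2}+q_{2|1}-\dot a(\nu_2-\nu_1)=\frac{(1-b^2)^2}{bL}\,\tau+O(\tau^2).$$
Fix a small constant $\tau$ such that $I\ge c$, $J\ge c$, and (3.1) holds with $h/2$ in place of $h$. If $K>2$, move a much smaller constant mass from the first coordinate to each of the coordinates $3,\dots,K$. By uniform continuity, we retain $I\ge c$, $J\ge c$ and (3.1).

On a fixed neighborhood of $(1,0)$, the derivatives of $\Phi$ and $x$ up to order two are bounded. So the curve exists for $0\le s\le c$ and has bounded second derivatives. Positivity of $x$ and (3.3) follow from Taylor's theorem. ∎

### 5.3. Proof of Lemma 3.2

The intervals in (C3) define at most $Kn^2$ sets of pure nodes, each of size at least $c_0\sqrt n$. By Hoeffding's inequality, (a) fails with probability at most $Cn^2e^{-c\sqrt n}$. From now on we condition on the split.

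For (b), discretize $P$ and the $x_i$ at precision $c\varepsilon$. Bounded Lipschitz functions on $[0,1]$ have a $c\varepsilon$-net of size $e^{C/\varepsilon}$. Hence $\log|\mathcal Q^*|\le Cn\log n$.

Let $\Omega^\circ$ come from $\mathcal Q^*$ and be within $\rho\varepsilon$ of the true $\Omega$ entrywise. Take norms and inner products over the pairs $i<j$ in $V$. Consider a candidate $\Omega^\bullet$ with $r=\|\Omega^\bullet-\Omega\|\ge C'\rho n\varepsilon$, where $C'\ge2$. It can be selected only if
$$\langle A-\Omega,\ \Omega^\bullet-\Omega^\circ\rangle\ge r^2/4.$$
This sum has variance at most $4\rho r^2$, and its terms are bounded by $\rho$. By Bernstein's inequality, the probability is at most $e^{-cr^2/\rho}\le e^{-cC'^2n\log n}$. For large $C'$, this survives a union bound over $\mathcal Q^*$. The diagonal adds at most $n\rho^2\le(\rho n\varepsilon)^2$ to the squared Frobenius norm. This proves (b).

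For (c), condition on the edges within $V_1$, which determine the cells. There are at most $n^2$ sums, each with variance at most $d$. Bernstein's inequality bounds all their deviations by $C\sqrt{d\log n}=Cd\varepsilon$, with probability $1-O(n^{-4})$.

For (d), condition on all edges with an endpoint in $V_1$, which determine the $U_i$. Each average involves at least $cn$ ordered pairs within $V_2$, and each edge appears at most twice. With probability $1-O(n^{-4})$, all deviations are at most $C(\sqrt{\rho\log(n)/n}+\log(n)/n)\le C\rho\varepsilon$. ∎

### 5.4. Proof of Lemma 3.3

Property 1 follows from (b). For the other two, let $Q$ be any compatible model.

Suppose $i,l\in V_2$ are pure in the same community and $|\theta(i)-\theta(l)|\le n^{-1/2}$. Then $\|z_i(\Omega)-z_l(\Omega)\|_\infty\le\varepsilon/c_0$, so $l\in U_i$ by (c). By (a), every pure node in $V_2$ therefore belongs to $\mathcal S$. Property 3 follows, again by (a).

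For Property 2, we first show that
$$\|z_i(\Omega)-z_l(\Omega)\|_\infty\ge c\|y_i-y_l\|_\infty\qquad(i,l\in V_2). \tag{5.1}$$
For $j\in V_1$, let $r_j\ge0$ be given by
$$r_j^2=\frac1{n\rho^2}\sum_{j'\in V_1}\big(\Omega(j,j')-\hat\Omega_1(j,j')\big)^2.$$
By (b), $\sum_jr_j^2\le Cn\varepsilon^2$.

By (a), $V_1$ contains at least $cn$ pure nodes of each community. With (C1) and (C2), this bounds $\|x_j-x_{j'}\|$ by $C$ times the root mean square distance between rows $j$ and $j'$ of $\Omega/\rho$ on $V_1$. Within a cell, the rows of $\hat\Omega_1/\rho$ differ by $O(\omega)$ entrywise. So for $j,j'$ in the same cell,
$$\|x_j-x_{j'}\|\le C(\omega+r_j+r_{j'}).$$

For each $k$, some cell $\mathcal C_k$ contains at least $c\omega^Kn$ pure nodes of community $k$. One of them, say $j_k$, has $r_{j_k}\le C\varepsilon\omega^{-K/2}$. The average of $r_j$ over $\mathcal C_k$ obeys the same bound. Thus
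$$\frac1{|\mathcal C_k|}\sum_{j\in\mathcal C_k}\|x_j-\theta(j_k)e_k\|\le C(\omega+\varepsilon\omega^{-K/2}),$$
with $C$ independent of $\omega$.

Given $i$ and $l$, choose $k$ with $|y_i(k)-y_l(k)|=\|y_i-y_l\|_\infty$. The $\mathcal C_k$ entry of $z_i(\Omega)-z_l(\Omega)$ equals $n^{-1}\sum_{j\in\mathcal C_k}\alpha_jx_j^\top(y_i-y_l)$, with all $\alpha_j\in[c_0,1/c_0]$. Its absolute value is at least
$$\frac{|\mathcal C_k|}n\Big[\frac{c_0}H-C(\omega+\varepsilon\omega^{-K/2})\Big]\|y_i-y_l\|_\infty .$$
Choosing first $\omega$ and then $\varepsilon$ small proves (5.1).

By (c) and (5.1), $y_l=y_i+O(\varepsilon)$ for every $l\in U_i$. So $\mathrm{av}_{ij}(\Omega)=\Omega(i,j)+O(\rho\varepsilon)$ for $i,j\in\mathcal S$. By (d), $\Omega(i,j)=\mathrm{av}_{ij}(A)+O(\rho\varepsilon)$. The same holds for $\tilde\Omega$, which proves Property 2. ∎

### 5.5. Proof of Lemma 3.4

After subtracting $\beta u$, we may assume $F(-h)=0$. Let $F_*=\sup_{[-h,0]}|F|$. For $u\in[-2h,-h]$ we have $|F(u)-F(u+h)|\le\eta$. So $|F|\le F_*+\eta$ on $[-2h,0]$. For $t\in[-h,0]$, it follows that $2|F(t)|\le|F(2t)|+\eta\le F_*+2\eta$. Hence $F_*\le2\eta$, and $|F|\le3\eta$. ∎

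### 5.6. Proof of Lemma 3.5

In this proof, constants may also depend on $a_0$. Put $y=Px$, $\mu=x^\top Px$, $q_{k\ell}=x(k)x(\ell)P(k,\ell)/\mu$ and $q_k=x(k)y(k)/\mu$. Let $w(k)=x(k)y(k)^{1-a}$. Then
$$w^\top y^a=\mu,\qquad w^\top P^aw=\mu^{2-a}\Lambda(a),\qquad\Lambda(a)=\sum_{k,\ell}q_{k\ell}^a(q_kq_\ell)^{1-a},$$
where the sum is over the support of $x$. The Cauchy–Schwarz inequality for $P^a$ gives
$$D_a(x,x)\ge\mu^a\big(\Lambda(a)^{-1}-1\big)\ge\mu^a\big(1-\Lambda(a)\big).$$

The vector $x$ has two coordinates $k\ne\ell$ that are at least $c$. Therefore
$$q_{kk}q_{\ell\ell}-q_{k\ell}^2=\mu^{-2}x(k)^2x(\ell)^2\big(1-P(k,\ell)^2\big)\ge c.$$
The same minor of the product PMF $(q_kq_\ell)$ is zero. So the two PMFs are a constant apart in total variation, and hence in Hellinger distance. This means $\Lambda(1/2)\le1-c$.

Since $\Lambda$ is convex and $\Lambda(0)=\Lambda(1)=1$, we get $1-\Lambda(a)\ge c\min(a,1-a)$. Thus $D_a(x,x)\ge c(1-a)$.

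Finally, $D_1\equiv0$ and $\|(P^a)^{-1}-P^{-1}\|\le C(1-a)$. The other factors in $\nabla_zD_a(x,z)$ are bounded and Lipschitz in $a$, because all their bases lie in $[c,1]$. So $\|\nabla_zD_a(x,z)\|\le C(1-a)$ on the convex set of admissible $z$. It follows that $D_a(x,z)\ge(c-C\|x-z\|)(1-a)$, which proves the lemma. ∎

## REFERENCES

[1] Arias-Castro, E., Channarond, A., Pelletier, B. and Verzelen, N. (2018). On the estimation of latent distances using graph distances. arXiv:1804.10611.

[2] Ganti, R., Balzano, L. and Willett, R. (2015). Matrix completion under monotonic single index models. *Advances in Neural Information Processing Systems* **28**.

[3] Gao, W. Y. (2020). Nonparametric identification in index models of link formation. *J. Econometrics* **215** 399–413. arXiv:1710.11230.

[4] Giraud, C., Issartel, Y. and Verzelen, N. (2021). Localization in 1D non-parametric latent space models from pairwise affinities. arXiv:2108.03098.

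[5] Hyers, D. H. (1941). On the stability of the linear functional equation. *Proc. Natl. Acad. Sci. USA* **27** 222–224.

[6] Jiang, S. and Fan, J. (2024). Optimal parameter estimation in degree corrected mixed membership models. arXiv:2410.07621.

[7] Jin, J. and Ke, Z. T. (2017). A sharp lower bound for mixed-membership estimation. arXiv:1709.05603.

[8] Jin, J., Ke, Z. T. and Luo, S. (2017). Estimating network memberships by simplex vertices hunting. Manuscript; see also arXiv:1708.07852.

[9] Ke, Z. T. and Wang, J. (2022). Optimal network membership estimation under severe degree heterogeneity. arXiv:2204.12087.

[10] Kleindessner, M. and von Luxburg, U. (2014). Uniqueness of ordinal embedding. *Proceedings of the 27th Conference on Learning Theory*.

[11] Luce, R. D. and Tukey, J. W. (1964). Simultaneous conjoint measurement: A new type of fundamental measurement. *J. Math. Psych.* **1** 1–27.

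[12] Noskov, F. and Panov, M. (2023). Optimal noise reduction in dense mixed-membership stochastic block models under diverging spiked eigenvalues condition. arXiv:2307.14530.

[13] Skof, F. (1983). Sull'approssimazione delle applicazioni localmente δ-additive. *Atti Accad. Sci. Torino* **117** 377–389.

[14] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

[15] Zhang, Y., Levina, E. and Zhu, J. (2017). Estimating network edge probabilities by neighbourhood smoothing. *Biometrika* **104** 771–783.
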